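# Helly-Type Bounds on the $\mathcal H_\infty$ Gain of Global Fusion Observers for Hidden Mode Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time nonlinear systems with unknown inputs whose mode is constant, hidden and one of $Q$ candidates. We ask how well all $Q$ modes can be handled together if any $m$ of them can. Let $\gamma_m$ be the optimal gain from noise energy to cumulative estimation error for the hardest set of $m$ modes, with all causal observers allowed. We prove that $\gamma_Q\le 27\sqrt{\lceil\log_mQ\rceil}\,\gamma_m$ for $2\le m\le Q$, and that the best universal factor is $(1+o(1))\sqrt{\log_mQ}$ when $m$ and $\log_mQ$ both tend to infinity. For pairs, it lies between $\sqrt{\lfloor\log_2Q\rfloor}$ and $\sqrt{2\ln Q}+3+o(1)$. The lower bounds come from linear systems with three states. The upper bounds need neither a known noise level nor mode detectability, but their observers need not have fixed order. For invertible process noise matrices, we also give a fixed-order fusion rule that loses an additional factor depending on the observer bank.

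*Keywords:* Hidden mode systems, Multiple-model estimation, $\mathcal H_\infty$ observers, Unknown inputs, Nonlinear systems

## 1. Introduction

Faults, attacks and the intentions of other agents are often modeled by a hidden mode. The usual estimator runs one observer per mode and fuses their outputs. Each observer has a guarantee that is conditional on its mode being true, whereas the user needs a guarantee for the fused estimate.

*Literature review.* Khajenejad and Yong [1] design a bank of $\mathcal H_\infty$ observers for nonlinear modes with unknown inputs, eliminate modes by residual tests, and return the union of the surviving set-valued estimates. Their $\mathcal H_\infty$ objective concerns one mode at a time, and their detectability conditions concern two at a time. This raises the question of what small sets of modes determine about the $\mathcal H_\infty$ gain of the whole family.

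For linear modes and the error at a single time, Kjellqvist and Rantzer [2] construct the minimax estimator, and Kjellqvist [3] bounds its performance by pairwise Riccati recursions. For cumulative error, the closest result is due to Nakahira and Mo [4, Theorem 2]. For linear plants under sensor attacks, with a known bound on the noise energy, they show that averaging the surviving estimators adds at most $\sqrt{\tfrac12\ln Q}$ times their largest pairwise disagreement. In online learning, Foster, Han, Qian and Rakhlin [5] prove an order-optimal logarithmic bound for a similar averaging rule, extending the halving algorithm [6].

*Contributions.* Let $\kappa(m,Q)$ be the least constant such that $\gamma_Q\le\kappa(m,Q)\gamma_m$ for every system with $Q$ constant modes, with no restriction on observer order. As in Helly's theorem, it measures how far small subfamilies control the whole family. We determine $\kappa(m,Q)$ up to an absolute factor for all $2\le m\le Q$. Our main result is the exact asymptotic value

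$$\kappa(m,Q)=(1+o(1))\sqrt{\frac{\log Q}{\log m}}\qquad\text{as }\min\{m,\log_mQ\}\to\infty .$$

To our knowledge, subfamilies larger than pairs have not been studied in this way. For pairs, we obtain the leading constant of [4] for arbitrary nonlinear modes and unknown noise energy, relative to the optimal pairwise gain. We show that this constant is asymptotically within a factor $\sqrt{2\ln2}<1.18$ of optimal.

We borrow several ideas: the potential method of online learning [7], mistake trees [6], the doubling trick, and the principle that $m$ samples tolerate a change of measure of about $\ln m$ nats [8].

*Notation.* The Euclidean norm is $|\cdot|$, and $\|z\|_k^2\triangleq\sum_{j=0}^k|z_j|^2$, with $\|z\|_{-1}=0$.

## 2. Problem Statement

Consider the system class of [1],

$$\begin{aligned}x_{k+1}&=f^q(x_k)+B^qu_k+G^qd_k+W^qw_k,\\ y_k&=C^qx_k+D^qu_k+H^qd_k+v_k,\end{aligned}\tag{1}$$

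with mode $q\in\mathbb Q=\{1,\dots,Q\}$, known input $u$, unrestricted unknown input $d$, and noise $w,v$.

**Assumption 1.** The mode does not change with time.

We assume nothing about the maps $f^q$. The quantity to be estimated is $z_k=x_k$ or, for simultaneous input and state estimation, $z_k=(x_k,d_{k-1})$ with $d_{-1}=0$.

A trajectory $\omega$ of (1) on $\{0,\dots,k\}$ has *record* $(u_{0:k},y_{0:k})$ and is called an *explanation* of that record. Given a nominal initial state $\hat x_0$, its *size* is

$$e_k(\omega)\triangleq\big(|x_0-\hat x_0|^2+\|w\|_{k-1}^2+\|v\|_k^2\big)^{1/2}.$$

**Definition 1 (Gains).** An *observer* is any map from records to estimates $\hat z_k$. It has gain $\gamma$ on $S\subseteq\mathbb Q$ if $\|z-\hat z\|_k\le\gamma e_k$ for all $k$ and all trajectories with mode in $S$. Let $\gamma(S)$ be the infimum of the achievable gains, and let $\gamma_m\triangleq\max_{|S|\le m}\gamma(S)$.

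**Definition 2 (Ambiguity).** Let $\beta$ be the least constant such that any two explanations of the same record, in equal or different modes, satisfy

$$\|z(\omega)-z(\omega')\|_k\le\beta\,(e_k(\omega)+e_k(\omega')).\tag{2}$$

An observer returns the same estimates for both explanations, so $\beta\le\gamma_2$. In the upper bounds below we may assume that the right-hand sides are finite.

**Problem 1.** For system (1),

1. design a global fusion observer whose gain is controlled by pairs of modes;
2. bound $\gamma_Q$ in terms of $\gamma_m$;
3. determine whether the bounds can be improved.

## 3. Proposed Observer Design

### 3.1. Overview of the Fusion Approach

We construct observers from convex potentials.

**Lemma 1.** *To each record $\mathsf r$ ending at time $k$, attach a convex set $\mathcal P_{\mathsf r}$, an affine map $Z=(Z_0,\dots,Z_k)$ on it, and a function $V_{\mathsf r}:\mathcal P_{\mathsf r}\to[0,\infty)$. Let $\mathsf r^-$ be $\mathsf r$ without its last entry. Suppose that:*

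*(a) $V_{\mathsf r}-\|Z\|_k^2$ is convex;*

*(b) for $k\ge1$ and each $\pi\in\mathcal P_{\mathsf r}$, some $\pi^-\in\mathcal P_{\mathsf r^-}$ has the same $Z_0,\dots,Z_{k-1}$ and satisfies $V_{\mathsf r^-}(\pi^-)\le V_{\mathsf r}(\pi)$.*

*Then some observer satisfies $\|Z(\pi)-\hat z\|_k^2\le V_{\mathsf r}(\pi)$ for all $\mathsf r$ and all $\pi\in\mathcal P_{\mathsf r}$.*

*Proof.* We use induction on $k$ and may assume $\mathcal P_{\mathsf r}\neq\emptyset$. The function $\Delta(\pi)\triangleq V_{\mathsf r}(\pi)-\|Z(\pi)-\hat z\|_{k-1}^2$ is nonnegative by (b). By (a), $\Delta-|Z_k|^2$ is convex. Hence, for $0<\theta<1$,

$$\inf\Delta\le(1-\theta)\Delta(\pi')+\theta\Delta(\pi)-\theta(1-\theta)|Z_k(\pi)-Z_k(\pi')|^2 .$$

Let $(\pi_i)$ be a minimizing sequence for $\Delta$. Taking $\theta=1/2$ shows that $Z_k(\pi_i)$ is Cauchy, and we define $\hat z_k$ as its limit. Now take $\pi'=\pi_i$, let $i\to\infty$, divide by $\theta$ and let $\theta\to0$. This gives $|Z_k(\pi)-\hat z_k|^2\le\Delta(\pi)-\inf\Delta\le\Delta(\pi)$. ∎

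We will verify (a) with the following observation. If $\|\zeta_q-\zeta_{q'}\|_k\le\beta(\epsilon_q+\epsilon_{q'})$ for all $q,q'$ and $\sum_qt_q=0$, then matching the positive and negative parts of $t$ gives

$$\Big\|\sum_qt_q\zeta_q\Big\|_k\le\beta\sum_q|t_q|\epsilon_q.\tag{3}$$

### 3.2. Fusion Based on Pairs

Define

$$c(Q)\triangleq\min_{a>0}\sqrt{1+Qa}\,\Big(2+\sqrt{4+2\ln(1+1/a)}\Big).$$

The choice $a=1/(Q\ln Q)$ gives $c(Q)\le\sqrt{2\ln Q}+2+o(1)$ as $Q\to\infty$.

**Theorem 1.** *Under Assumption 1, $\gamma_Q\le\gamma_1+c(Q)\beta\le(1+c(Q))\gamma_2$.*

*Proof.* Choose $\rho>\gamma_1$ and mode-matched observers $\hat z^q$ with gain $\rho$. Let $a$ attain $c=c(Q)$, and put

$$L=2+\sqrt{4+2\ln(1+1/a)},\qquad \ell(p)=L+\ln(1+p/a).$$

Let $\mathcal P_{\mathsf r}$ consist of the finitely supported probability measures on the explanations of $\mathsf r$, and let $Z(\pi)$ be the mean of $z$. Write $p_q$ for the mass of mode $q$, and $\bar z_q,\bar e_q$ for the conditional means of $z,e_k$ given $q$. Omitting terms with $p_q=0$, set

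$$F_1=\frac{2(1+Qa)}{1-2/L}\sum_qp_q\ell(p_q)\bar e_q^2,\qquad F_2=\sum_qp_q\|\bar z_q-\hat z^q\|_k^2,$$

$$V=(\rho+c\beta)\Big(\frac\beta cF_1+\frac1\rho F_2\Big).$$

Truncating trajectories preserves $p_q$ and increases neither $F_1$ nor $F_2$. Thus (b) holds.

For (a), differentiate along the interior of a segment in $\mathcal P_{\mathsf r}$. This suffices because $V$ is continuous on the closed segment. The quantities $p_q$, $p_q\bar e_q$ and $p_q\bar z_q$ are affine along it.

Each summand of $F_1$ is $\phi(p)A^2$, where $\phi=\ell/p$ and $A=p\bar e$. Minimizing its second derivative over $\dot A$ gives the lower bound

$$\Big(\phi''-\frac{2\phi'^2}{\phi}\Big)A^2\dot p^2=\Big(2\ell'+p\ell''-\frac{2p\ell'^2}{\ell}\Big)\bar e^2\dot p^2\ge\frac{1-2/L}{p+a}\,\bar e^2\dot p^2 .$$

Since $\sum_q(p_q+a)=1+Qa$, the Cauchy–Schwarz inequality gives $\ddot F_1\ge2(\sum_q\bar e_q|\dot p_q|)^2$. Direct differentiation gives $\ddot F_2=2\sum_qp_q\|\dot{\bar z}_q\|_k^2$.

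The conditional means inherit (2), so (3) applies to the first sum in $\dot Z=\sum_q\dot p_q\bar z_q+\sum_qp_q\dot{\bar z}_q$. Therefore

$$\|\dot Z\|_k\le\beta\sqrt{\ddot F_1/2}+\sqrt{\ddot F_2/2}\le\sqrt{\ddot V/2},$$

which proves (a).

At a point mass, $F_1=c^2e_k^2$, because $2\ell(1)=L(L-2)$, and $F_2\le\rho^2e_k^2$. Lemma 1 thus yields an observer with gain $\rho+c\beta$. Let $\rho\downarrow\gamma_1$. ∎

**Remark 1.** The proof does not use the equations (1). It applies to any $Q$ classes of trajectories that are closed under truncation, with any nonnegative sizes that are nondecreasing in time and satisfy (2).

### 3.3. Tractable Computation of Weights

For the bank of [1], the potential can be defined on a simplex. Start the mode-matched observers of [1, Section 3.1.1] at $\hat x_0$. Their estimates and residuals $r_k^q$ satisfy, for $k\ge1$,

$$\begin{aligned}\hat x^q_k&=f^q(\hat x^q_{k-1})+B^qu_{k-1}+G^q\hat d^q_{k-1}+\tilde L^qr^q_k,\\ y_k&=C^q\hat x^q_k+D^qu_k+H^q\hat d^q_k+T_2^{q\top}(I-C_2^q\tilde L^q)r^q_k .\end{aligned}$$

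Here $\tilde L^q$ is the observer gain, the rows of $T_2^q$ form an orthonormal basis of $\ker H^{q\top}$, and $C_2^q=T_2^qC^q$. The term $H^q\hat d_k^q$ is known at time $k$. At $k=0$, the second identity holds with last term $T_2^{q\top}r_0^q$, where $r_0^q\triangleq T_2^q(y_0-C^q\hat x_0-D^qu_0)$.

If $W^q$ is invertible, the observer's own trajectory is therefore an explanation of the record. Its squared size is

$$R_k^q=|r_0^q|^2+\sum_{j=1}^k\Big(|(W^q)^{-1}\tilde L^qr^q_j|^2+|(I-C_2^q\tilde L^q)r^q_j|^2\Big).$$

Let $\psi(p)\triangleq(p+1/Q)\ln(1+Qp)-p$.

**Algorithm 1 (Global fusion).** Given $\bar\beta\ge\beta$, set $P=0_{Q\times Q}$. At each time $k$:

1. Update $\hat z^q_k$ and $R_k^q$ for every mode.
2. Minimize $4\bar\beta^2\sum_qR_k^q\psi(p_q)-p^\top Pp$ over probability vectors $p$.
3. Output $\hat z_k=\sum_qp_q\hat z_k^q$.
4. Add $(\hat z_k^q-\hat z_k)^\top(\hat z_k^{q'}-\hat z_k)$ to each entry $P_{qq'}$.

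**Proposition 1.** *Suppose that every $W^q$ is invertible. Then Step 2 is a convex program, and for all $q$ and $k$,*

$$\|\hat z-\hat z^q\|_k^2\le4\bar\beta^2\ln(1+Q)\,R_k^q.$$

*If each observer has gain $\rho$ and satisfies $R_k^q\le\chi^2e_k^2$ when its mode is true, then Algorithm 1 has gain $\rho+2\chi\bar\beta\sqrt{\ln(1+Q)}$ on $\mathbb Q$.*

*Proof.* Apply Lemma 1 on the simplex, with $Z(p)=\sum_qp_q\hat z^q$ and $V=4\bar\beta^2\sum_qR_k^q\psi(p_q)$. Condition (b) holds because $\psi\ge0$. Since $\psi''=1/(p+1/Q)$, the Cauchy–Schwarz inequality, (2) and (3) give

$$\ddot V\ge2\bar\beta^2\Big(\sum_q|\dot p_q|\sqrt{R_k^q}\Big)^2\ge2\|\dot Z\|_k^2,$$

so (a) holds. Step 2 minimizes the convex function $\Delta$ from the proof of Lemma 1. Evaluate the resulting bound at a vertex, using $\psi(0)=0$ and $\psi(1)\le\ln(1+Q)$. The last claim follows from the triangle inequality. ∎

## 4. Gain Bounds from Subfamilies

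To bound $\gamma_Q$ by $\gamma_m$ in Theorem 2, we first prove three lemmas. The first removes the need for a known noise level.

**Lemma 2.** *Suppose that for every $\tau>0$ there is an observer $\hat z^\tau$ with $\|z-\hat z^\tau\|_k\le\Gamma\tau$ whenever $e_k\le\tau$, in every mode. Then $\gamma_Q\le6\Gamma+4\beta$. Moreover, for all $b>1$ and integers $N\ge2$,*

$$\gamma_Q\le b\Big(\frac{b^N+1}{b^N-1}\,\Gamma+(2+c(N))\beta\Big).\tag{4}$$

*Proof.* Fix a grid $\mathcal G=\{gs^i:i\in\mathbb Z\}$ with $g>0$ and $s>1$. Let $\tau_k$ be the infimum of the $\tau\in\mathcal G$ for which the record has an explanation of size at most $\tau$. It is nondecreasing in $k$. For $\tau\in\mathcal G$ with $\tau_j\le\tau/s$, comparison with an explanation of size at most $\tau/s$ gives

$$\|\hat z^\tau-\hat z^{\tau/s}\|_j\le\Gamma\tau(1+1/s).\tag{5}$$

Set $\hat z_k^{\mathcal G}=\hat z_k^{\tau_k}$. If $\tau_k=0$, take the limit along the grid, which exists by (5).

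Suppose that $e_k\le\tau\in\mathcal G$. For $j\le k$,

$$\hat z_j^{\mathcal G}=\hat z_j^\tau+\sum_{i\ge1}\mathbf 1\{\tau_j\le\tau s^{-i}\}\big(\hat z_j^{\tau s^{-i}}-\hat z_j^{\tau s^{1-i}}\big).$$

Each indicator is supported on an initial time interval, so (5) gives $\|z-\hat z^{\mathcal G}\|_k\le\frac{2s}{s-1}\Gamma\tau$.

To improve this, let $j\le k$ be the last time, if any, with $\tau_j\le\tau/s$. Apply the preceding bound to an explanation at time $j$ of size at most $\tau/s$, and then use (2). The error up to time $j$ is at most $\frac2{s-1}\Gamma\tau+2\beta\tau$. After time $j$, the observer equals $\hat z^\tau$. Hence

$$\|z-\hat z^{\mathcal G}\|_k\le\Big(\frac{s+1}{s-1}\Gamma+2\beta\Big)\tau.\tag{6}$$

Taking $s=2$ and rounding $e_k$ up to the grid proves the first claim.

For (4), take $N$ copies of the set of all trajectories. In copy $i$, round positive sizes up to the grid $\{b^{i+Nj}:j\in\mathbb Z\}$ and leave zero sizes unchanged. This preserves monotonicity and (2). By (6) with $s=b^N$, each copy has a matched observer. Fuse these $N$ observers by Theorem 1 and Remark 1. Every trajectory has size at most $be_k$ in some copy, which gives (4). ∎

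Now fix $2\le m\le Q$, $\gamma>\gamma_m$ and $\tau>0$. Call a trajectory *admissible* if $e_k\le\tau$, and measure errors in units of $\gamma\tau$. For every $S$ with $|S|\le m$, choose an observer $\hat z^S$ with error at most $1$ on admissible trajectories with mode in $S$. Two admissible explanations of a record are then at distance at most $2$.

Let $\hat{\mathbb Q}_k$ be the set of modes that have an admissible explanation of the current record. These sets decrease with $k$. If $S$ meets $\hat{\mathbb Q}_k$, then $\|z-\hat z^S\|_k\le3$ for every admissible explanation.

Given a probability vector $p$ on $\mathbb Q$, let $S$ be the set of $m$ independent draws from $p$. Define the deterministic observer

$$\hat z_k^{[p]}\triangleq\mathbb E\big[\hat z_k^S\mid S\cap\hat{\mathbb Q}_k\ne\emptyset\big],$$

with value $0$ if the conditioning event is null. If this event has probability at least $\theta>0$ at time $k$, then Jensen's inequality gives, for any $I\subseteq\{0,\dots,k\}$,

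$$\sum_{j\in I}|z_j-\hat z_j^{[p]}|^2\le\frac1\theta\,\mathbb E\sum_{j\in I}\mathbf 1\{S\cap\hat{\mathbb Q}_j\ne\emptyset\}\,|z_j-\hat z_j^S|^2.\tag{7}$$

On admissible trajectories, the sum inside the expectation is at most $9$ for every $S$.

**Lemma 3.** *Some observer has error at most $3.78\sqrt{\lceil\log_mQ\rceil}$ on all admissible trajectories.*

*Proof.* Work in phases. In a phase starting at time $j$, use $\hat z^{[p]}$ with $p$ uniform on $\hat{\mathbb Q}_j$. Start a new phase as soon as $|\hat{\mathbb Q}_k|<|\hat{\mathbb Q}_j|/m$. There are at most $\lceil\log_mQ\rceil$ phases. Within each, (7) holds with $\theta=1-\mathrm e^{-1}$, so its squared error is at most $9/(1-\mathrm e^{-1})<3.78^2$. ∎

This argument pays in every phase for the distance between two explanations of the same record. The next lemma shows that, with better phases, this distance is small on average. Otherwise, a branching construction would produce $m$ modes that no observer could handle.

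**Lemma 4.** *Let $0<\delta<1/2$ and $\Lambda=m\delta^2/2$, and suppose that $\iota\triangleq(1-\delta)\ln\Lambda-\ln2>0$. Put $\bar K=1+(\ln Q)/\iota$ and $D=\lfloor\log_2m\rfloor$. Then some observer has error at most*

$$\sqrt{\frac{\bar K}{1-\delta}}\left(1+3\sqrt\delta+\sqrt{8\delta+8\delta^{-3}\Big(\frac1D+\frac1{\bar K}\Big)}\right)\tag{8}$$

*on all admissible trajectories.*

*Proof.* **Step 1: Reduction to a prior.** For each record with an admissible explanation, take the closed convex hull of the final values $z_k$ of its admissible explanations. This set is compact, since its diameter is at most $2$. Projecting an estimate onto it increases no error. We may thus restrict observers to the product of these sets, which is compact and convex.

Fan's minimax theorem [9] gives $\min\sup=\sup\min$ for a function that is continuous and convex in a variable from a compact convex set, and affine in a variable from a convex set. Apply it to the expected squared error, as a function of the observer and of a finitely supported prior on admissible trajectories. It remains to find, for each such prior $\mathbb P$, an observer whose root mean square error is at most (8).

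Append a terminal symbol to the record of each trajectory in the support of $\mathbb P$. The prefixes of these records are the nodes of a finite forest. Let $\mathbb P_{\mathsf r}$ be the prior conditioned on passing through the node $\mathsf r$, and let $p_{\mathsf r}$ be its mode marginal.

**Step 2: Phases.** The first phase starts at time $0$. For a phase starting at $\mathsf s$, its *exit* is the first subsequent node $\mathsf t$ that is terminal or satisfies

$$p_{\mathsf t}\{q:p_{\mathsf t}(q)\le\Lambda p_{\mathsf s}(q)\}<\delta.\tag{9}$$

The phase consists of the nodes from $\mathsf s$ to $\mathsf t^-$. None of them satisfies (9), including $\mathsf s$, since $\Lambda>1$. The next phase starts at $\mathsf t$ unless $\mathsf t$ is terminal. Let $K$ be the number of phases.

At a nonterminal exit, the complement of the set in (9) has $p_{\mathsf t}$-mass greater than $1-\delta$ and $p_{\mathsf s}$-mass at most $1/\Lambda$. By the log-sum inequality, $\mathrm{KL}(p_{\mathsf t}\|p_{\mathsf s})\ge\iota$. Given $\mathsf s$, the mean of $p_{\mathsf t}$ is $p_{\mathsf s}$, so the expected divergence equals the expected decrease of entropy. These decreases sum to at most $\ln Q$. Hence $\mathbb EK\le\bar K$.

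**Step 3: Error in one phase.** In a phase starting at $\mathsf s$, use $\hat z^{[p_{\mathsf s}]}$. Fix a trajectory $\omega$, and let its $i$-th phase have start $\mathsf s$, exit $\mathsf t$ and time set $I$. Define

$$U_i(\omega)\triangleq\mathbb E_{\omega'\sim\mathbb P_{\mathsf t^-}}\sum_{j\in I}|z_j(\omega)-z_j(\omega')|^2\le4,$$

and set $U_i=0$ for $i>K$.

Since $\mathsf t^-$ does not satisfy (9), Markov's inequality shows that with $\mathbb P_{\mathsf t^-}$-probability at least $\delta/2$, both of the following hold:

- the squared distance from $\omega'$ to $\omega$ on $I$ is at most $2U_i/\delta$;
- the mode $q'$ of $\omega'$ satisfies $p_{\mathsf t^-}(q')\le\Lambda p_{\mathsf s}(q')$.

The modes of these $\omega'$ lie in $\hat{\mathbb Q}_j$ for all $j\in I$, and their $p_{\mathsf s}$-mass is at least $\delta/(2\Lambda)=1/(m\delta)$. The sample $S$ misses them with probability at most $\mathrm e^{-1/\delta}\le\delta$. If it contains one, then $\hat z^S$ has error at most $1+\sqrt{2U_i/\delta}$ on $I$.

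By (7), the squared error in this phase is at most $[(1+\sqrt{2U_i/\delta})^2+9\delta]/(1-\delta)$. By Minkowski's inequality, the total root mean square error is at most

$$\frac1{\sqrt{1-\delta}}\left((1+3\sqrt\delta)\sqrt{\bar K}+\sqrt{\frac2\delta\,\mathbb E\sum_iU_i}\right).\tag{10}$$

**Step 4: A symmetric coupling of exits.** Fix a start $\mathsf s$, and let $\nu$ be the law of its exit. For a node $\mathsf r$ in this phase, let $\eta(\mathsf r)$ be the $\mathbb P_{\mathsf r}$-probability that the next node is the exit. Let $A(\mathsf r)$ be the sum of $\eta$ along the path from $\mathsf s$ to $\mathsf r$, inclusive. Then

$$\mathbb E_\nu A(\mathsf t^-)=\sum_{\mathsf r}\mathbb P_{\mathsf s}(\mathsf r)\eta(\mathsf r)=1.$$

Call the phase *regular* if $A(\mathsf t^-)\le\delta^{-2}$. It is irregular with probability at most $\delta^2$. Irregular phases therefore contribute at most $4\delta^2\bar K$ to $\mathbb E\sum_iU_i$.

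On pairs of exits, define

$$\mu(\mathsf t,\mathsf t')=\nu(\mathsf t)\,\mathbf 1\{A(\mathsf t^-)\le\delta^{-2}\}\,\mathbb P_{\mathsf t^-}(\mathsf t').$$

Its first marginal is at most $\nu$. Its second marginal at $\mathsf t'$ is $\nu(\mathsf t')\sum\eta(\mathsf r)$, where the sum is over the ancestors $\mathsf r$ of $\mathsf t'$ in the phase with $A(\mathsf r)\le\delta^{-2}$. This is at most $\delta^{-2}\nu(\mathsf t')$.

Thus $(\mu+\mu^\top)/(1+\delta^{-2})$ is symmetric, with marginals at most $\nu$. Adding mass on the diagonal gives a symmetric probability measure $\lambda_{\mathsf s}$ with both marginals equal to $\nu$.

**Step 5: Branching.** From a start $\mathsf s$, grow a random binary tree of depth $D$. Each vertex labeled $\mathsf r$ independently draws the labels of its two children from $\lambda_{\mathsf r}$, and a terminal label is duplicated. At each leaf, draw a trajectory from the posterior at its label. Every leaf trajectory has law $\mathbb P_{\mathsf s}$, and the labels on its branch are its successive exits.

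The modes of the leaves form a set $S$ with $|S|\le2^D\le m$. For every realization of the tree, $\hat z^S$ therefore has squared error at most $1$ on every leaf trajectory.

Number the phases from $\mathsf s$. For $i\le D$, pair the leaves by flipping the $i$-th bit of their addresses. For paired trajectories, let $Y_i$ be the sum of $|z_j-z_j'|^2$ over the nodes common to their $i$-th phases. The observer gives the same estimates at common nodes, so the two squared errors in these phases sum to at least $Y_i/2$. Averaging over the leaves and taking expectations gives

$$\sum_{i\le D}\mathbb EY_i\le4 .$$

Given the two child labels at which a pair separates, its trajectories are independent draws from the corresponding posteriors. Under $\mu$, the second trajectory thus has conditional law $\mathbb P_{\mathsf t^-}$ and shares every node in the phase of the first. By symmetry,

$$\mathbb EY_i\ge\frac2{1+\delta^{-2}}\,\mathbb E_{\mathsf s}\big[U_i\mathbf 1\{\text{phase }i\text{ is regular}\}\big].$$

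Hence, given their start, $D$ consecutive phases have expected regular contribution at most $2(1+\delta^{-2})\le4\delta^{-2}$. Apply this at phases $1,D+1,2D+1,\dots$. The expected number of these that occur is at most $\bar K/D+1$, so

$$\mathbb E\sum_iU_i\le4\delta^2\bar K+4\delta^{-2}(\bar K/D+1).$$

Substituting this in (10) gives (8). ∎

**Theorem 2 (Helly-Type Bounds).** *Under Assumption 1, the following hold for every system (1).*

*(i) If $2\le m\le Q$, then $\gamma_Q\le27\sqrt{\lceil\log_mQ\rceil}\,\gamma_m$.*

*(ii) For every $\varepsilon>0$ there is $m_0$, depending only on $\varepsilon$, such that*

$$\gamma_Q\le(1+\varepsilon)\sqrt{\log_mQ}\;\gamma_m\qquad\text{whenever }m\ge m_0\text{ and }\log_mQ\ge m_0 .$$

*Proof.* By Lemma 3, Lemma 2 applies with $\Gamma=3.78\sqrt{\lceil\log_mQ\rceil}\,\gamma$. Since $\beta\le\gamma_m$, letting $\gamma\downarrow\gamma_m$ proves (i).

For (ii), fix $\delta,b,N$ and let $m$ and $\log_mQ$ tend to infinity. Then $D,\bar K\to\infty$ and $\bar K/\log_mQ\to1/(1-\delta)$. Use (4) with $\Gamma$ equal to $\gamma$ times (8), and let $\gamma\downarrow\gamma_m$. The term containing $\beta$ is at most a fixed multiple of $\gamma_m$. Therefore, uniformly over all systems,

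$$\gamma_Q\le\Big(b\,\frac{b^N+1}{b^N-1}\cdot\frac{1+6\sqrt\delta}{1-\delta}+o(1)\Big)\sqrt{\log_mQ}\;\gamma_m .$$

Choose $\delta$ small, $b$ close to $1$, and then $N$ large. ∎

## 5. A Worst-Case Example

One family of examples gives the lower bound for all $m$ simultaneously. Each binary digit of its mode disturbs the state before it becomes visible in the output.

**Theorem 3.** *For every integer $J\ge1$ and $\varepsilon>0$, there is a linear system (1) with $Q=2^J$ modes, three states, two outputs, no inputs and no process noise, and a scale $\Theta>0$, such that*

$$\gamma_Q\ge\Theta(\sqrt J-\varepsilon),\qquad \gamma(S)\le\Theta\big(\sqrt{\log_2|S|}+\varepsilon\big)\quad\text{for all nonempty }S\subseteq\mathbb Q .$$

*Proof.* We will choose a large integer $L$, and then a much larger $M$. Put $\Theta=M^2$, $\lambda=1-L^{-2J-1}$ and $t_j=L^{2j}$. Index the modes by $\sigma\in\{\pm1\}^J$, and let

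$$\alpha_\sigma=\sum_{j=1}^J\sigma_jL^{-j},\qquad b_\sigma=\sum_{j=1}^J\sigma_j2^{L-t_j}.$$

With $x=(\xi,h,g)$ and $\hat x_0=0$, the system is

$$x_{k+1}=\begin{bmatrix}0&0&0\\M^2\alpha_\sigma&\lambda&0\\2Mb_\sigma&0&2\end{bmatrix}x_k,\qquad y_k=\begin{bmatrix}M&0&0\\0&0&1/M\end{bmatrix}x_k+v_k .$$

For $k\ge1$,

$$h_k=M^2\alpha_\sigma\xi_0\lambda^{k-1}+\lambda^kh_0,\qquad y_{2,k}=2^k(b_\sigma\xi_0+g_0/M)+v_{2,k}.$$

*Lower bound.* Take $x_0=(1,0,0)$ and a uniformly random $\sigma$. Let the only nonzero noise be

$$v_{2,k}=-2^k\sum_{j:\,k\le t_j-2L}\sigma_j2^{L-t_j},\qquad k\ge1.$$

Then $e_k\le1+2J2^{-L}$. The record at time $k$ does not depend on the digits $\sigma_j$ with $k\le t_j-2L$. Every observer therefore satisfies

$$\mathbb E\|h-\hat h\|_{t_J}^2\ge M^4\lambda^{2t_J}\sum_{j=1}^J\frac{t_j-2L}{t_j}\ge M^4J(1-2/L)^2 .$$

For large $L$, this proves the first inequality.

*Forecasting the digits.* For $|c|\le1$,

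$$2^{-(1-c)^2}+2^{-(1+c)^2}=2^{-c^2}\cosh(2c\ln2)\ge1,$$

because $\ln\cosh\sqrt{\cdot}$ is concave and $\cosh(2\ln2)=17/8$. Given $\theta\in[0,1]$, take the smallest $c\in[-1,1]$ with $2^{-(1-c)^2}\ge\theta$. Then also $2^{-(1+c)^2}\ge1-\theta$.

Given $j-1$ digits, let $\theta$ be the fraction with $\sigma_j=1$ among the modes of $S$ that begin with those digits. Let $c_j$ be the corresponding $c$, or $0$ if there are no such modes. If $\sigma\in S$ and the supplied digits are correct, the logarithms of the successive fractions telescope, and

$$\sum_j(\sigma_j-c_j)^2\le\log_2|S|.\tag{11}$$

*Upper bound.* Set $\hat\xi_k=y_{1,k}/M$ and $\hat g_k=My_{2,k}$. With $\operatorname{sgn}0=1$, decode at time $t_j$ the digit

$$\hat\sigma_j=\operatorname{sgn}(\hat\xi_0)\,\operatorname{sgn}\Big(y_{2,t_j}-2^{t_j}\hat\xi_0\sum_{i<j}\hat\sigma_i2^{L-t_i}\Big).$$

For $t_{j-1}\le k<t_j$, put $\hat\alpha_k=\sum_{i<j}\hat\sigma_iL^{-i}+c_jL^{-j}$, with $c_j$ computed from the decoded digits. For $k\ge t_J$, put $\hat\alpha_k=\alpha_{\hat\sigma}$. Finally, set $\hat h_0=0$ and $\hat h_k=M^2\hat\alpha_k\hat\xi_0\lambda^{k-1}$.

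Since $|\hat\alpha_k|\le1$, $|\hat\xi_0-\xi_0|\le e_k/M$ and $\sum_i\lambda^{2i}\le L^{2J+1}$, we have

$$\frac{\|x-\hat x\|_k}{M^2}\le|\xi_0|\Big(\sum_{i=1}^k(\alpha_\sigma-\hat\alpha_i)^2\lambda^{2i-2}\Big)^{1/2}+\frac CMe_k,\tag{12}$$

where $C$ denotes constants that depend only on $J$ and $L$.

Suppose first that all digits decoded by time $k$ are correct. Stage $j$ lasts fewer than $L^{2j}$ steps, and during it $|\alpha_\sigma-\hat\alpha_i|\le L^{-j}(|\sigma_j-c_j|+2/L)$. From time $t_J$ on, this difference is zero. By (11), the first term in (12) is at most $(\sqrt{\log_2|S|}+2\sqrt J/L)e_k$.

Otherwise, let $j$ be the first incorrect digit. If $\hat\xi_0$ and $\xi_0$ have different signs, then $|\xi_0|\le e_k/M$. If they have the same sign, then the second sign in the decoder is wrong. Its argument is within $(1+C/M)e_k$ of $2^L\xi_0(\sigma_j+r)$, where $|r|\le\sum_{i>j}2^{t_j-t_i}\le1/2$. In both cases, $|\xi_0|\le2^{2-L}e_k$ for large $M$. The first term in (12) is then at most $8L^{J+1/2}2^{-L}e_k$.

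Choosing $L$ and then $M$ large proves the second inequality. ∎

For general $Q$, take $J=\lfloor\log_2Q\rfloor$ and repeat modes. Theorems 1–3 then give the following answer to Problem 1.

**Corollary 1.** *For all $2\le m\le Q$,*

$$\sqrt{\frac{\lfloor\log_2Q\rfloor}{\log_2m}}\le\kappa(m,Q)\le27\sqrt{\lceil\log_mQ\rceil}.$$

*Moreover, $\kappa(m,Q)/\sqrt{\log_mQ}\to1$ as $\min\{m,\log_mQ\}\to\infty$, and $\kappa(2,Q)\le\sqrt{2\ln Q}+3+o(1)$ as $Q\to\infty$.*

## 6. Conclusion

A system with finitely many constant hidden modes admits a causal observer with finite $\mathcal H_\infty$ gain exactly when every pair of its modes does. In the worst case, passing from $m$ modes to all $Q$ multiplies the optimal gain by a factor of order $\sqrt{\log_mQ}$, with leading constant one when $m$ and $\log_mQ$ both grow. We have not determined the leading constant for fixed $m$, which for pairs lies between $1$ and $\sqrt{2\ln2}$. It also remains open whether observers of fixed order can attain the bound of Theorem 2.
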